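# Asymptotic Analysis of the Switching–Distortion Trade-off of One-Bit Precoding in Large-Scale Multi-User Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often the one-bit digital-to-analog converters (DACs) of a multi-antenna transmitter must switch to deliver smooth waveforms with a given signal-to-distortion-plus-noise ratio (SDNR). We consider real i.i.d. Gaussian channels with $n\to\infty$ antennas and $\delta n$ users. There is no receiver noise, and all received distortion is counted. Switching is measured by its ratio $\nu$ to that of a quantized linear precoder. We first derive an arcsine law for the quantized box-constrained precoder, valid with a ridge term, or without one for boxes up to a critical size. In the fast-clock limit it gives $\nu$ in closed form, and $\nu$ diverges at the critical box. As $\delta\to0$ with a fixed budget $\nu>1$, the best of these tunings has SDNR asymptotic to $\frac6\pi(1-\nu^{-2})\delta^{-2}$. We then optimize over all binary waveforms, with no limit on memory or computation. For every fixed $\nu>0$ and time horizon, the optimal SDNR is asymptotic to
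$$\frac{48}{\pi^2}\left(\frac{\nu\,\log(1/\delta)}{\delta\,\log\log(1/\delta)}\right)^2\qquad(\delta\to0).$$

## I. Introduction

Large antenna arrays need many converters and amplifiers, and one-bit DACs keep this hardware simple. Their distortion can be reduced by non-linear precoding. A standard design solves a convex relaxation and transmits the signs of the solution [1]. Ma, Kammoun, Alouini and Al-Naffouri [2] analyzed this design for a box constraint and showed that the box serves to control the quantization noise.

That analysis concerns a single symbol vector. When the symbols are carried by smooth waveforms, a second cost appears: each change of state of a DAC dissipates energy and radiates outside the signal band. It is natural to ask whether the box obtains its gain by switching more often, and what any one-bit transmitter could achieve with the same amount of switching.

**Related works.** For quantized linear precoders, temporal statistics follow from the arcsine law [3] and Bussgang's decomposition, and have been used to study out-of-band emissions [4], [5]. These tools need a Gaussian quantizer input. For non-linear precoders, the limiting received law at one symbol vector is obtained in [2] through a Gaussian min-max theorem, and in [6] through approximate message passing (AMP). Both models have a positive ridge term when there are fewer users than antennas. Equations for the correlation of two unquantized convex estimators appear in [7]. We are not aware of earlier work on the switching rate of these precoders, or on the best SDNR under a switching constraint.

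Several ideas in our proofs are borrowed. Approximating a convex minimizer by AMP is due to [8], and treating the quantizer as an extra AMP step is due to [6]. Planting a near-null vector in a Gaussian matrix is used in [9]. The sub-Gaussian second moment method comes from [10], and boosting a second moment bound by concentration from [11]. Our clipped matched filter is one step of the algorithm in [12]. The gap in Hamming distance behind our converse resembles the freezing of perceptron solutions [13].

**Contributions.** All results are for real i.i.d. Gaussian channels, with the large-system limit taken first.

1. *An arcsine law for the box precoder:* we obtain the autocorrelations of the DAC outputs and of the received distortion. The law includes the unregularized precoder up to the critical box, which [2] excludes when $\delta<1$.
2. *The switching cost of the box:* we compute its fast-clock switching rate, and its exact switching–SDNR trade-off as $\delta\to0$.
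3. *The limit for all one-bit transmitters:* we determine the best noise-free SDNR under a fixed switching budget as $\delta\to0$, including the constant.

Section II sets up the problem. Sections III and IV treat the box precoder and arbitrary transmitters, and Section V evaluates the formulas. The proofs are in the Appendices.

**Notations.** We write $[z]_w=\max(-w,\min(z,w))$, $\mu=\sqrt{2/\pi}$ and $\operatorname{sign}(0)=1$. Scalar functions act entrywise on vectors. The variables $Z,Z_c$ are jointly standard Gaussian with correlation $c$, and $\phi$ is their common density. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. System model and problem formulation

A base station with $n$ antennas serves $m$ users during a fixed interval $[0,T]$. It transmits a right-continuous waveform $q(t)\in\{\pm1\}^n$ with finitely many jumps. The users receive $Hq(t)$, divide it by a common gain $\xi>0$, and wish to obtain $s(t)\in\mathbb R^m$.

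**Assumption 1 (Growth rate and channel model).** We let $m,n\to\infty$ with $m/n=\delta\in(0,1)$ fixed. The entries of $H$ are independent $\mathcal N(0,1/n)$ variables.

**Assumption 2 (Waveforms).** The waveform $s$ is deterministic and continuous, and $\frac1m\langle s(t),s(t')\rangle\to\rho(t-t')$ uniformly on $[0,T]^2$. Here $\rho$ is a fixed autocorrelation function on $\mathbb R$, with $\rho(t)=1-\omega^2t^2/2+o(t^2)$ for some $\omega>0$.

By the uniform law of large numbers, Assumption 2 holds almost surely for independent BPSK streams with sinc pulses.

**Switching ratio.** Let $N(q)$ be the number of sign changes of $q$, summed over the antennas. A Gaussian process with autocorrelation $\rho$ crosses zero at rate $\omega/\pi$. We therefore normalize as
$$\nu(q)=\frac{\pi N(q)}{n\omega T}.$$

**Signal-to-distortion-plus-noise ratio.** We use the noise-free, time-averaged form of the metric in [2]:
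$$\mathrm{SDNR}(q,\xi)=\left(\frac1{mT}\int_0^T\|\xi^{-1}Hq(t)-s(t)\|^2dt\right)^{-1}.\tag{1}$$
It counts distortion both inside and outside the signal band.

**The box precoder.** For $s\in\mathbb R^m$, let
$$\hat x(s)\in\arg\min_{\|x\|_\infty\le A}\ \|Hx-s\|^2+\lambda\|x\|^2\tag{2}$$
be any measurable choice of minimizer. With a clock period $h$ dividing $T$, the box precoder transmits $q_h(t)=\operatorname{sign}\hat x(s(jh))$ on $[jh,(j+1)h)$, and keeps its last value at $T$.

## III. Switching analysis of the quantized box-constrained precoder

### A. The arcsine law

For $w>0$, put
$$p=\mathbb P[|Z|\le w],\qquad K(c)=\mathbb E\big[[Z]_w[Z_c]_w\big],\qquad K_1=K(1).$$
Note that $K_1<\mathbb E[Z[Z]_w]=p$. A pair $(\kappa,w)$ with $0<\kappa\le1$ is *regular* if $\kappa p<\delta$, and *critical* if $\kappa=1$ and $p=\delta$. In either case we call it *admissible* and set
$$\tau=(\delta-\kappa^2K_1)^{-1/2},\qquad A=\kappa\tau w,\qquad \lambda=(\kappa^{-1}-1)(\delta-\kappa p).\tag{3}$$

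This parametrization covers all $A>0$ and $\lambda>0$. Indeed, for fixed $\lambda>0$, the last equation has a unique root $\kappa(w)<\min(1,\delta/p)$. The resulting $A$ is continuous in $w$, with limits $0$ and $\infty$ as $w\to0$ and $w\to\infty$.

The pairs with $\kappa=1$ cover $\lambda=0$ and $0<A\le A_c$, where $A_c$ is the value of $A$ at the critical pair. Appendix B shows that $A_c$ is the smallest box for which the normalized residual of (2) vanishes. We do not treat $\lambda=0$ with $A>A_c$.

Finally, define
$$\xi^\star=\frac{\mu}{\delta\tau},\qquad \psi(z)=\operatorname{sign}z-\frac{\kappa\mu}{\delta}[z]_w,\qquad D(c)=\mathbb E[\psi(Z)\psi(Z_c)].$$

**Theorem 1 (Arcsine law).** *Let Assumption 1 hold and let $(\kappa,w)$ be admissible. Let $s,s'$ be deterministic, with $\|s\|^2/m\to1$, $\|s'\|^2/m\to1$ and $\langle s,s'\rangle/m\to\varrho$. The equation*
$$\delta c-\kappa^2K(c)=(\delta-\kappa^2K_1)\,\varrho\tag{4}$$
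*has a unique solution $c=c(\varrho)$ in $[-1,1]$. For $q=\operatorname{sign}\hat x(s)$ and $q'=\operatorname{sign}\hat x(s')$, in probability,*
$$\frac{\langle q,q'\rangle}{n}\to\frac2\pi\arcsin c,\qquad \frac{\langle Hq-\xi^\star s,\,Hq'-\xi^\star s'\rangle}{m}\to D(c),\qquad \frac{\langle Hq-\xi^\star s,\,s'\rangle}{m}\to0 .$$

*Proof.* See Appendix B.

For $s'=s$, we recover the gain and distortion variance of [2]. Letting $w\to\infty$ in (4) gives $c=\varrho$, which is the classical law.

### B. Switching ratio and SDNR

**Theorem 2 (Convergence of the switching ratio).** *Let Assumptions 1 and 2 hold and let $(\kappa,w)$ be admissible. As $n\to\infty$, $\nu(q_h)$ and $\mathrm{SDNR}(q_h,\xi^\star)$ converge in probability to constants $\nu_h$ and $S_h$. As $h\to0$, we have $S_h\to S_{\rm box}:=(\xi^\star)^2/D(1)$, and:*

*(i) for a regular pair,*
$$\nu_h\to\nu_{\rm box}:=\sqrt{\frac{\delta-\kappa^2K_1}{\delta-\kappa^2p}}>1;$$

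*(ii) for the critical pair,*
$$\nu_h\sim C_c\,(\omega h)^{-1/3},\qquad C_c=\Big(\tfrac{3\pi}2e^{w^2/2}(\delta-K_1)\Big)^{1/3}.$$

*Proof.* See Appendix C.

We set $\nu_{\rm box}=\infty$ at the critical pair. In the linear limit $w\to\infty$, the formulas give $\nu_{\rm box}=1$ and $S_{\rm box}\le2/((\pi-2)\delta)$. The next theorem shows that any fixed excess of switching raises this order from $\delta^{-1}$ to $\delta^{-2}$.

**Theorem 3 (Trade-off of the box precoder).** *For every fixed $\nu\in(1,\infty]$,*
$$\lim_{\delta\to0}\ \delta^2\sup\{S_{\rm box}:(\kappa,w)\text{ admissible},\ \nu_{\rm box}\le\nu\}=\frac6\pi\Big(1-\frac1{\nu^2}\Big).$$
*For fixed $\kappa\in(0,1]$, the tuning*
$$w=\delta/(\kappa\mu)\tag{5}$$
*is regular, and satisfies $\delta^2S_{\rm box}\to6\kappa/\pi$ and $\nu_{\rm box}^{-2}\to1-\kappa$.*

*Proof.* See Appendix C.

Tuning for SDNR alone thus drives the switching ratio to infinity as $\delta\to0$. The budget $\nu=\sqrt2$ loses only 3 dB.

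The limiting autocorrelations $\frac2\pi\arcsin c(\rho(t))$ and $D(c(\rho(t)))$ are continuous. They are positive definite because they are limits of Gram matrices. We call their spectral measures the *transmit spectrum* and the *distortion spectrum*.

**Corollary 1 (Spectra).** *(i) As $\Omega\to\infty$, the mass of the transmit spectrum outside $[-\Omega,\Omega]$ is asymptotic to*
$$\frac{4\nu_{\rm box}}{\pi^2}\,\frac\omega\Omega\quad\text{(regular pair)},\qquad \frac{2\sqrt3\,\Gamma(2/3)\,C_c}{\pi^2}\Big(\frac\omega\Omega\Big)^{2/3}\quad\text{(critical pair)}.$$

*(ii) Let $\rho(t)=\sin(Bt)/(Bt)$ and use (5) with $\kappa$ fixed. As $\delta\to0$, the distortion spectrum has mass $O(\delta^2)$ in $[-B,B]$. The ratio of signal power to in-band distortion is therefore at least of order $\delta^{-3}$.*

*Proof.* See Appendix C.

## IV. Performance limit of arbitrary one-bit precoders

We now let $q$ and $\xi$ depend in any way on $H$ and on the whole waveform $s$. Define
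$$S^{\rm opt}_n(\nu)=\sup\{\mathrm{SDNR}(q,\xi):\ \nu(q)\le\nu,\ \xi>0\}.$$

**Theorem 4 (Optimal trade-off).** *Let Assumptions 1 and 2 hold, and fix $\nu\in(0,\infty)$ and $\epsilon>0$. There is $\delta_0=\delta_0(\epsilon,\nu,\rho,T)>0$ such that, for every $\delta<\delta_0$, w.h.p.*
$$1-\epsilon\ \le\ S_n^{\rm opt}(\nu)\Big/\left[\frac{48}{\pi^2}\Big(\frac{\nu\log(1/\delta)}{\delta\log\log(1/\delta)}\Big)^2\right]\ \le\ 1+\epsilon .$$

*Proof.* See Appendix D.

The form of the answer has a simple explanation. Switching $\alpha n$ DACs typically moves each received signal by order $\sqrt\alpha$. In the time allotted to these switches, the useful signal moves by at most order $\alpha/\sqrt\delta$. For $\alpha\ll\delta$ the switches must nearly cancel, which has probability roughly $(\alpha/\delta)^{m/2}$. There are roughly $\alpha^{-\alpha n}$ ways to choose them, and the two factors balance at
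$$\alpha_\star=\frac{\delta\log L}{2L},\qquad L=\log(1/\delta).\tag{6}$$
An asymptotically optimal transmitter switches about $\alpha_\star n$ DACs at once and holds its output between these bursts.

**Comparison with the box precoder.** For each fixed $\nu>1$, the box precoder attains the optimal exponent of $\delta$ with one convex program per sample and no memory. It misses the optimum by a factor of exact order $(L/\log L)^2$.

## V. Numerical results

The table evaluates Theorem 2 with the tuning (5) at $\delta=0.2$, a load used in [2]. These are values of the limiting formulas, not simulations.

| Precoder | Switching ratio | SDNR (dB) |
|---|---|---|
| Quantized zero-forcing | 1 | 8.5 |
| Box, $\kappa=0.5$ | 1.21 | 12.7 |
| Box, $\kappa=0.75$ | 1.68 | 14.3 |
| Box, $\kappa=0.9$ | 2.56 | 15.0 |
| Box, $\kappa=1$ ($\lambda=0$) | 8.37 | 15.4 |

The first 4.2 dB cost 21% more switching, while the last 0.4 dB more than triple it. Theorem 4 involves iterated logarithms and should not be read as a prediction at this load.

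## VI. Conclusion

The box constraint reduces distortion by making the DACs switch more often, and the ridge term controls this exchange. Under a fixed switching budget and at small load, no one-bit transmitter improves on its $\delta^{-2}$ law by more than a squared logarithm. Our optimal waveforms come from an existence argument, and we do not know an efficient construction. The optimal trade-off when only in-band distortion is counted also remains open.

## Appendix A: About state evolution and Gordon's inequality

Let $s^0,s^1,\dots$ be deterministic vectors with $\langle s^i,s^j\rangle/m\to\varrho_{ij}$. Let $f_0,f_1,\dots$ be Lipschitz scalar functions, none identically zero, with $f_0$ constant. Starting from $z^0=0$ and $r^{-1}=0$, put
$$x^j=f_j(z^j),\quad b^j=Hx^j-\beta_jr^{j-1},\quad r^j=s^j-b^j,\quad z^{j+1}=x^j+\delta^{-1}H^Tr^j.\tag{7}$$
Here $\beta_j=\delta^{-1}\mathbb Ef_j'(V_j)$, where $V_0=0$ and $(V_j)$ is the centered Gaussian sequence defined by
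$$\Sigma_{ij}=\mathbb E[f_i(V_i)f_j(V_j)],\qquad \delta\,\mathbb E[V_{i+1}V_{j+1}]=\varrho_{ij}+\Sigma_{ij}.$$

**Lemma 1 (State evolution, [14, Theorem 1]).** *For fixed $i,j$ and pseudo-Lipschitz $\varphi$, in probability,*
$$\frac1n\sum_{l=1}^n\varphi(z^i_l,z^j_l)\to\mathbb E\varphi(V_i,V_j),\qquad \frac{\langle b^i,b^j\rangle}m\to\Sigma_{ij},\qquad\frac{\langle b^i,s^j\rangle}m\to0.$$

This is the cited theorem for the matrix $H/\sqrt\delta$, with $e_j(u)=\sqrt\delta f_j(u/\sqrt\delta)$ and $g_j(v)=s^j-v$. A constant $f_j$ has $\beta_j=0$ and restarts (7). By concatenation, Lemma 1 therefore applies jointly to two runs with the same $H$.

**Lemma 2 (Gordon's inequality, [15]).** *Let $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ be independent standard Gaussian vectors. For compact $\mathcal S\subset\mathbb R^n$ and real $t$,*
$$\mathbb P\Big[\min_{x\in\mathcal S}\|Hx-s\|<t\Big]\le2\,\mathbb P\Big[\min_{x\in\mathcal S}\Big\{\Big\|\tfrac{\|x\|}{\sqrt n}g-s\Big\|-\tfrac{\langle g',x\rangle}{\sqrt n}\Big\}\le t\Big].$$

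## Appendix B: Proof of Theorem 1

***Step 1: The correlation recursion.*** Define
$$\Phi_\varrho(c)=\delta^{-1}\big((\delta-\kappa^2K_1)\varrho+\kappa^2K(c)\big).$$
This continuous map sends $[-1,1]$ into itself. For $|c|<1$, Gaussian integration by parts gives $K'(c)=\mathbb P[|Z|\le w,|Z_c|\le w]<p$, so $0\le\Phi_\varrho'(c)<1$. Hence (4) has a unique solution. The iterates of $\Phi_\varrho$ are monotone, and so converge to it. In particular $c(1)=1$.

Fix an integer $k$ and $\epsilon\in(0,w)$. Run (7) once with target $s$ and once with target $s'$, using
$$f_0=\kappa\tau\sqrt{K_1},\qquad f_j(z)=[\kappa z]_A\ \ (1\le j<k),\qquad f_k(z)=[z/(\epsilon\tau)]_1 .$$
By (3), each of $V_1,\dots,V_k$ has variance $\tau^2$, and $\beta_j=\beta:=\kappa p/\delta\le1$ for $1\le j<k$. Within a run, the correlation of $V_j$ and $V_{j+1}$ evolves by $\Phi_1$ and tends to $1$. Across the runs, the correlation of $V_j$ and $V_j'$ evolves by $\Phi_\varrho$ and tends to $c(\varrho)$.

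***Step 2: The iteration approximates every minimizer.*** Write $y\approx y'$ if, for each $\eta>0$ and all large $k$, $\|y-y'\|\le\eta\sqrt n$ w.h.p. We use throughout that $\|H\|\le2$ w.h.p. Put $\tilde x=[\kappa z^k]_A$. Step 1 and Lemma 1 give $\tilde x\approx x^{k-1}$ and $r^{k-1}\approx r^{k-2}$. Hence
$$s-H\tilde x\approx(1-\beta)r^{k-1}.\tag{8}$$
We claim that $\hat x\approx\tilde x$.

*Case $\lambda>0$.* The vector $\zeta=\delta(z^k-\tilde x/\kappa)$ lies in the normal cone of the box at $\tilde x$. By (7), $H^Tr^{k-1}\approx\zeta+\delta(\kappa^{-1}-1)\tilde x$. By (3) and (8), the gradient of the objective in (2) at $\tilde x$ is then $-2(1-\beta)\zeta+e$, with $e\approx0$. Expanding the objective around $\tilde x$ and using the optimality of $\hat x$ gives
$$0\ge\langle e,\hat x-\tilde x\rangle+\lambda\|\hat x-\tilde x\|^2 .$$
Thus $\|\hat x-\tilde x\|\le\|e\|/\lambda$.

*Case $\lambda=0$.* Here $\kappa=1$. Put $a=\tau\sqrt{K_1}$, so that $1+a^2=\delta\tau^2$. In Lemma 2, let $x_0=\tau[g']_w$. The vector $g'-x_0/\tau$ is normal to the box at $x_0$, so every $x$ in the box satisfies
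$$\langle g',x\rangle\le\langle g',x_0\rangle+\tau^{-1}\|x_0\|(\|x\|-\|x_0\|).$$
We have $\langle g',x_0\rangle/n\to\tau p$ and $\|x_0\|/\sqrt n\to a$. Uniformly on the box, the auxiliary objective divided by $\sqrt n$ is therefore at least $F(\|x\|/\sqrt n)-o_P(1)$, where
$$F(y)=\sqrt{\delta(1+y^2)}-\tau p-a(y-a)/\tau .$$
This function is strictly convex, with $F'(a)=0$ and $F(a)=\tau(\delta-p)$.

By Lemma 2, for each $\eta\in(0,a)$ there is $\eta'>0$ with the following property w.h.p.: every point of the box with $\|Hx-s\|\le(F(a)+\eta')\sqrt n$ has $\big|\|x\|/\sqrt n-a\big|<\eta$.

Since $\|r^{k-1}\|/\sqrt n\to\delta\tau$, (8) shows that $\tilde x$ meets this residual bound for large $k$. So does $\hat x$ by optimality, and so does their midpoint by convexity. The parallelogram identity gives $\|\hat x-\tilde x\|^2\le16a\eta n$, which proves the claim. The same bounds show that $\|H\hat x-s\|/\sqrt n\to\tau(\delta-p)$, which vanishes exactly at the critical pair.

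***Step 3: Quantization.*** If $|z^k_l|>\epsilon\tau$ and $|\hat x_l-\tilde x_l|<\kappa\epsilon\tau$, then $q_l=x^k_l$. Hence, for large $k$, $\|q-x^k\|^2\le5\epsilon n$ w.h.p. Moreover, (7) gives
$$Hx^k=\beta_ks+b^k-\beta_kb^{k-1},\qquad\beta_k=\frac{\mathbb P[|Z|\le\epsilon]}{\delta\tau\epsilon}.$$
The same holds for the second run. Apply Lemma 1 to the three inner products in the theorem, with $x^k$ in place of $q$. Then let $k\to\infty$, followed by $\epsilon\to0$. In this limit $\beta_k\to\xi^\star$, and
$$f_k(V_k)-\beta_kf_{k-1}(V_{k-1})-\psi(V_k/\tau)\to0\quad\text{in }L^2.$$
Together with Step 1 and $\mathbb E[\operatorname{sign}Z\operatorname{sign}Z_c]=\frac2\pi\arcsin c$, this gives the three limits. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

### A. Proof of Theorem 2

Put $\theta(h)=\arccos c(\rho(h))$. By Theorem 1, the fraction of DACs that switch at each clock edge tends to $\theta(h)/\pi$. Theorem 1 and bounded convergence on the event $\|H\|\le2$ give
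$$\nu_h=\Big(1-\frac hT\Big)\frac{\theta(h)}{\omega h},\qquad \frac1{S_h}=\frac{D(1)}{(\xi^\star)^2}+\frac2h\int_0^h(1-\rho(t))\,dt.$$
Subtracting (4) from its value at $c=\varrho=1$ yields
$$(\delta-\kappa^2K_1)(1-\varrho)=\int_c^1\big(\delta-\kappa^2K'(u)\big)\,du.\tag{9}$$
For a regular pair, the integrand tends to $\delta-\kappa^2p>0$ as $u\to1$. Thus $1-c\sim\nu_{\rm box}^2(1-\varrho)$ and $\theta(h)\sim\nu_{\rm box}\omega h$.

For the critical pair, a second integration by parts gives
$$K''(u)=\frac{e^{-w^2/(1+u)}-e^{-w^2/(1-u)}}{\pi\sqrt{1-u^2}}.\tag{10}$$
Hence $p-K'(\cos\theta)\sim e^{-w^2/2}\theta/\pi$. With $c=\cos\theta$, the right side of (9) is asymptotic to $e^{-w^2/2}\theta^3/(3\pi)$. Therefore $\theta(h)\sim C_c(\omega h)^{2/3}$. ∎

### B. Proof of Theorem 3

With $\ell=\kappa\mu w/\delta$,
$$(\xi^\star)^2=\frac{\mu^2}\delta\Big(1-\frac{\kappa^2K_1}\delta\Big),\qquad D(1)=(1-\ell)^2(1-p)+\int_{-w}^w\Big(1-\frac{\ell|z|}w\Big)^2\phi(z)\,dz.\tag{11}$$
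Take any sequence of admissible pairs with $\delta\to0$ and $\liminf\delta^2S_{\rm box}>0$. Then $D(1)=O(\delta)$. This forces $w\to0$, because
$$\min_y\int_{-w_0}^{w_0}(1-y|z|)^2\phi(z)\,dz>0\qquad\text{for each }w_0>0.$$
It then forces $\ell\to1$. The integral in (11) is thus asymptotic to $\mu w/3\sim\delta/(3\kappa)$, and
$$\delta^2S_{\rm box}\le6\kappa/\pi+o(1).$$
Also $\kappa^2p/\delta=\kappa+o(1)$ and $\kappa^2K_1/\delta\le\kappa^2w^2/\delta=O(\delta)$. Hence $\nu_{\rm box}^{-2}=1-\kappa+o(1)$, and the upper bound follows.

The tuning (5) is regular because $p<\mu w$. It has $\ell=1$, so these estimates hold with asymptotic equality. Letting $\kappa\uparrow1-\nu^{-2}$ gives the lower bound. ∎

### C. Proof of Corollary 1

The transmit autocorrelation is $1-2\theta(t)/\pi$. Part (i) follows from the expansions of $\theta$ and Lemma 7.

For (ii), $K$ is odd, and convex on $[0,1]$ by (10). So (4) gives $|c(\varrho)|\le|\varrho|$. Under (5), $\psi$ is odd and $|\psi|\le\mathbf 1_{[-w,w]}$. For $z,z'\ge0$, the values of the density of $(Z,Z_c)$ at $(z,z')$ and $(z,-z')$ differ by at most $|c|zz'/(\pi(1-c^2)^{3/2})$. Consequently,
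$$|D(c(\varrho))|\le\min\big\{w,\ w^4|\varrho|(1-\varrho^2)^{-3/2}\big\}.$$
By Fourier inversion, the mass in $[-B,B]$ is at most $\frac{2B}\pi\int|D(c(\rho(t)))\rho(t)|\,dt$. The ranges $|Bt|\le w$ and $w<|Bt|\le1$ each contribute $O(w^2)$, and the rest contributes $O(w^4)$. Finally, $w=O(\delta)$ and $(\xi^\star)^2\sim\mu^2/\delta$. ∎

## Appendix D: Proof of Theorem 4

### A. Preliminaries

With $L$ and $\alpha_\star$ as in (6), define
$$h_\star=\frac{\pi\alpha_\star}{\nu\omega},\qquad\mathcal E_\star=\frac{(\omega h_\star)^2}{12}.$$
The switching budget reads $N(q)\le\alpha_\star nT/h_\star$, and the claimed optimum is $1/\mathcal E_\star$. We fix $\eta\in(0,1/10)$, then take $\delta$ small, and then let $n\to\infty$. We write $o_\delta(1)$ and $o_n(1)$ for terms that vanish in these two limits.

### B. Upper bound on the SDNR

The following lemma shows that a small move of the received signal made with few switches cannot follow a prescribed direction.

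**Lemma 3.** *Fix $M>0$, let $\delta$ be small in terms of $\eta$ and $M$, and let $u\in\mathbb R^m$ be deterministic. With probability at least $1-3e^{-\eta^2m/6}$, the following holds. Every $\Delta\in\{0,\pm2\}^n$ with at most $(1-\eta)\alpha_\star n$ nonzero entries and $\|H\Delta\|\le M\alpha_\star\sqrt n$ satisfies*
$$|\langle H\Delta,u\rangle|\le\eta\|H\Delta\|\|u\|.$$

*Proof.* At most $(2en/k)^k$ such vectors have $k$ or fewer nonzero entries. Put $k_0=\eta^2m/(4L)$.

For small $\delta$, at most $e^{\eta^2m/3}$ vectors have support size at most $k_0$. By Lemma 5(b), each violates the conclusion with probability at most $2e^{-\eta^2m/2}$.

If $\Delta$ has $k>k_0$ nonzero entries, then $\|H\Delta\|^2$ is distributed as $(4k/n)\chi^2_m$. By Lemma 5(b),
$$\mathbb P\big[\|H\Delta\|\le M\alpha_\star\sqrt n\big]\le\Big(\frac{eM^2(\log L)^2}{4\eta^2L}\Big)^{m/2}=L^{-(1-o_\delta(1))m/2}.$$
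The number of vectors with $k\le(1-\eta)\alpha_\star n$ is at most $L^{(1-\eta+o_\delta(1))m/2}$. Outside an event of probability $e^{-\eta^2m/6}$, none of those with $k>k_0$ meets the norm bound. ∎

We apply Lemma 3 with $M=16\pi/(\nu\eta)$. Let $\mathcal B\subset[0,T]^2$ be the set of pairs $(t,t')$ for which its conclusion fails with $u=s(t)-s(t')$. By Fubini's theorem and Markov's inequality, w.h.p. $|\mathcal B|\le1/n$. We also have $\|H\|\le2$ w.h.p. The rest of the argument is deterministic and uniform in $(q,\xi)$.

Let $\nu(q)\le\nu$. Put $d(t)=\xi^{-1}Hq(t)-s(t)$ and $\mathcal E=1/\mathrm{SDNR}(q,\xi)$. We may assume $\mathcal E\le\mathcal E_\star$. At some time we then have $\|Hq(t)\|/\xi\ge\sqrt m/2$, so $\xi\le4/\sqrt\delta$.

***Step 1: Partition of time.*** Split $[0,T)$ greedily into intervals $I_j=[t_{j-1},t_j)$, $j=1,\dots,J$. An interval ends at the first time $t$ at which one of the following occurs:

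- the number of switches in $(t_{j-1},t]$ exceeds $(1-\eta)\alpha_\star n$;
- its length reaches $h_\star/\eta$;
- $t=T$.

For small $\delta$, the budget gives
$$J\le\frac T{h_\star}\Big(\frac1{1-\eta}+2\eta\Big).\tag{12}$$
Let $G_j=\{t\in I_j:\|d(t)\|^2\le m\mathcal E_\star/\eta\}$. By Markov's inequality, $\sum_j|G_j|\ge(1-\eta)T$.

***Step 2: The signal is not tracked inside an interval.*** For $t,t'\in G_j$, the vector $\Delta=q(t)-q(t')$ has at most $(1-\eta)\alpha_\star n$ nonzero entries, and
$$\|H\Delta\|\le\xi\sqrt m\Big(2\sqrt{\mathcal E_\star/\eta}+2\omega h_\star/\eta\Big)\le M\alpha_\star\sqrt n .$$
If $(t,t')\notin\mathcal B$, the near-orthogonality in Lemma 3 and Assumption 2 give
$$\frac{\|d(t)-d(t')\|^2}m\ge(1-\eta^2)\frac{\|s(t)-s(t')\|^2}m\ge(1-\eta)\omega^2(t-t')^2-o_n(1).$$

***Step 3: Summation.*** The uniform law on a set of measure $|G_j|>0$ has variance at least $|G_j|^2/12$. Also $|\mathcal B\cap G_j^2|\le|G_j|\,|\mathcal B|^{1/2}$. Hence
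$$\frac1m\int_{G_j}\|d\|^2\ge\frac1{2m|G_j|}\iint_{G_j^2}\|d(t)-d(t')\|^2\ge(1-\eta)\frac{\omega^2|G_j|^3}{12}-o_n(1).$$
Hölder's inequality gives $\sum_j|G_j|^3\ge(1-\eta)^3T^3/J^2$. With (12), we obtain $\mathcal E\ge(1-O(\eta))\mathcal E_\star-o_n(1)$. Since $\eta$ is arbitrary, the upper bound follows.

### C. Lower bound on the SDNR

Put $\alpha=\alpha_\star/(1-3\eta)$.

**Lemma 4 (Tracking).** *Fix $M>0$. There is $\gamma=\gamma(\eta,M)>0$ such that the following holds when $\delta$ is small in terms of $\eta$ and $M$, with $\xi=\gamma/\sqrt\delta$. Let $J$ be independent of $n$, and let $a_1,\dots,a_J\in\mathbb R^m$ be deterministic, with*
$$\|a_j\|\le2\sqrt m,\qquad\|a_{j+1}-a_j\|\le M\alpha\sqrt m.\tag{13}$$
*Then w.h.p. there are $q_1,\dots,q_J\in\{\pm1\}^n$ such that consecutive ones differ in at most $(1+2\eta)\alpha n$ entries, and $\|\xi^{-1}Hq_j-a_j\|\le2\eta\alpha\sqrt m$ for all $j$.*

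To deduce the lower bound, take
$$J=\Big\lfloor\frac{\nu\omega T}{\pi(1+2\eta)\alpha}\Big\rfloor,\qquad h=T/J,\qquad a_j=s\big((j-\tfrac12)h\big).$$
Then (13) holds with $M=2\pi/\nu$. Transmit $q_j$ during the $j$th slot. This respects the budget. By the triangle inequality, the normalized root mean square error is at most
$$(1+o_\delta(1))\frac{\omega h}{\sqrt{12}}+2\eta\alpha+o_n(1)\le(1+C_\nu\eta)\sqrt{\mathcal E_\star},$$
where $C_\nu$ depends only on $\nu$. It remains to prove Lemma 4.

***Step 1: A good event for the channel.*** Put $M_1=M/2+3$, $\sigma=\eta/(12M_1)$ and $q_0=(1,\dots,1)$. Let $\mathcal H$ be the event that
$$\|Hq_0\|\le2\sqrt m,\qquad\|HH^T-I\|\le\sigma,\qquad\|H_S\|\le\sigma\ \text{ whenever }|S|\le\sigma_1n,$$
where $H_S$ consists of the columns in $S$. By Lemma 5(a) and a union bound, we can choose $\sigma_1=\sigma_1(\sigma)>0$ so that $\mathcal H$ holds w.h.p. for all small $\delta$. Set $\gamma=\eta\sqrt{\sigma_1}/(2M_1)$.

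Prepend to the targets a straight path from $a_0=Hq_0/\xi$ to the first target, with $\lceil4/(M\alpha)\rceil$ equal steps. Relabel the extended sequence as $a_0,\dots,a_J$. It is a function of $Hq_0$, and it satisfies (13) on $\mathcal H$.

***Step 2: A random walk with feedback.*** Given $q_j$, define
$$y_j=\frac{\xi a_{j+1}-(1-2\alpha)Hq_j}{2\alpha},\qquad\bar x_j=(1-2\alpha)q_j+2\alpha[H^Ty_j]_\eta .$$
Using fresh randomness, draw $q_{j+1}\in\{\pm1\}^n$ with independent entries and mean $\bar x_j$. Each entry switches with a probability in $[(1-\eta)\alpha,(1+\eta)\alpha]$. With $Y_j=q_{j+1}-\bar x_j$,
$$Hq_{j+1}-\xi a_{j+1}=HY_j+2\alpha\big(H[H^Ty_j]_\eta-y_j\big).\tag{14}$$

We claim that, on $\mathcal H$, the bounds
$$\|HY_j\|\le3\sqrt{\alpha m/L}\qquad(0\le j<J)\tag{15}$$
imply
$$\|\xi^{-1}Hq_j-a_j\|\le\eta\alpha\sqrt m\qquad(0\le j\le J).\tag{16}$$
The case $j=0$ is trivial. If (16) holds at $j$, then (13) gives $\|y_j\|\le M_1\xi\sqrt m=M_1\gamma\sqrt n$. So at most $\sigma_1n$ entries of $H^Ty_j$ exceed $\eta$ in modulus. On $\mathcal H$, it follows that
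$$\|H[H^Ty_j]_\eta-y_j\|\le\sigma\|H^Ty_j\|+\sigma\|y_j\|\le3\sigma\|y_j\|.$$
The second term of (14) thus has norm at most $\eta\alpha\xi\sqrt m/2$. So does the first term for small $\delta$, by (15) and $\alpha L\xi^2\ge\frac12\gamma^2\log L$. This proves the claim by induction.

***Step 3: A change of measure that enforces (15).*** Let $\mathcal F_j$ be generated by $q_i,Hq_i,H^Ty_i$ for $i\le j$, and by $HY_i$ for $i<j$. Let $P_j$ project onto the orthogonal complement of $y_0,\dots,y_j$. Let $P_j'$ project onto that of $q_0,\dots,q_j,Y_0,\dots,Y_{j-1}$. Put $H_j=P_jHP_j'$.

By Lemma 5(d), given $\mathcal F_j$, the matrix $H_j$ is a projected Gaussian matrix independent of $q_{j+1}$. The matrix $H-H_j$ is $\mathcal F_j$-measurable, with rank at most $3j+2$ and norm at most $2\|H\|$.

Let $\mathcal G_j$ be the event that at most $(1+2\eta)\alpha n$ entries switch from $q_j$ to $q_{j+1}$, and that
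$$4(1-2\eta)\alpha n\le\|P_j'Y_j\|^2\le5\alpha n,\qquad\|(H-H_j)Y_j\|\le n^{1/4}\|H-H_j\|.$$
Given $\mathcal F_j$, the entries of $Y_j$ are independent, centered and bounded. Their variances lie in $[4(1-\eta)(1-2\alpha)\alpha,\,4(1+\eta)\alpha]$. The projection of $Y_j$ onto an $\mathcal F_j$-measurable subspace has second moment at most the dimension of that subspace. Chebyshev's inequality gives $\mathbb P[\mathcal G_j\mid\mathcal F_j]\ge1-o_n(1)$, uniformly.

On $\mathcal G_j$, put $u_j=P_j'Y_j/\|P_j'Y_j\|$ and $g_j=\sqrt nH_ju_j$. Given $\mathcal F_j$ and $q_{j+1}$, we have $g_j\sim\mathcal N(0,P_j)$. With $m_j=\operatorname{rank}P_j$, define
$$\Lambda_j=\frac{\mathbf 1_{\mathcal G_j}}{\mathbb P[\mathcal G_j\mid\mathcal F_j]}\,L^{m_j/2}e^{-(L-1)\|g_j\|^2/2},\qquad d\mathbb Q_j=\Lambda_0\cdots\Lambda_{j-1}\,d\mathbb P .$$
Each $\Lambda_j$ is $\mathcal F_{j+1}$-measurable and $\mathbb E[\Lambda_j\mid\mathcal F_j]=1$. So the $\mathbb Q_j$ are probability measures, with $\mathbb Q_0=\mathbb P$.

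Under $\mathbb Q_J$, every $\mathcal G_j$ holds and $g_j$ is conditionally $\mathcal N(0,P_j/L)$. Thus $\|H_jY_j\|^2\le6\alpha m/L$ for all $j$, with $\mathbb Q_J$-probability tending to one. On $\mathcal H$, this implies (15) for large $n$.

***Step 4: The law of the channel changes little.*** Let $\bar\Lambda_j=\mathbb E[\Lambda_j\mid\mathcal F_j,H]$. We bound its second moment given $\mathcal F_j$ using two independent draws $Y,Y'$ of $Y_j$, both in $\mathcal G_j$. Let $u,u'$ be their directions and $r=\langle u,u'\rangle$. Integrating the product of their Gaussian factors over $H_j$ gives
$$\big(1-(1-L^{-1})^2r^2\big)^{-m_j/2}\le\exp\big(\tfrac m2r^2\log L\big).$$
The inequality uses convexity of the logarithm of the left side in $r^2\in[0,1]$, and $1-(1-L^{-1})^2\ge L^{-1}$.

On $\mathcal G_j$ we have $r^2\le\langle Y,u'\rangle^2/(4(1-2\eta)\alpha n)$. By (6), the exponent is at most $\chi\langle Y,u'\rangle^2$, where
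$$\chi=\frac L4\cdot\frac{1-3\eta}{1-2\eta}.$$
Now drop the restriction on $Y$. Each entry of $Y$ is $\pm2$ times a centered Bernoulli variable with parameter at most $\delta/2$. Lemma 6 gives $\mathbb E_Ye^{t\langle Y,u'\rangle}\le e^{t^2/L}$ for all real $t$. Therefore
$$\mathbb E_Ye^{\chi\langle Y,u'\rangle^2}=\mathbb E_Z\mathbb E_Ye^{\sqrt{2\chi}Z\langle Y,u'\rangle}\le(1-4\chi/L)^{-1/2}\le\eta^{-1/2}.$$
Thus $\mathbb E[\bar\Lambda_j^2\mid\mathcal F_j]\le2\eta^{-1/2}$ for large $n$. For any event $E$ determined by $H$, the Cauchy–Schwarz inequality gives
$$\mathbb Q_{j+1}[E]=\mathbb E_{\mathbb Q_j}[\mathbf 1_E\bar\Lambda_j]\le\big(2\eta^{-1/2}\,\mathbb Q_j[E]\big)^{1/2}.\tag{17}$$

***Step 5: Concluding.*** Let $\Psi(H)$ be the minimum of $\max_j\|\xi^{-1}Hq_j-a_j\|$ over all sequences obeying the switching bound of the lemma. Here $j$ ranges over the original deterministic targets only.

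Since $J$ does not depend on $n$, iterating (17) gives $\mathbb Q_J[\mathcal H]\to1$. Steps 2 and 3 then give $\mathbb Q_J[\Psi\le\eta\alpha\sqrt m]\to1$. Iterating (17) for this event yields
$$\liminf_{n\to\infty}\mathbb P[\Psi\le\eta\alpha\sqrt m]>0.$$
Finally, $\Psi$ is a $\xi^{-1}$-Lipschitz function of the standard Gaussian matrix $\sqrt nH$. By Lemma 5(c), its fluctuations are $O_P(1)$. Hence $\Psi\le2\eta\alpha\sqrt m$ w.h.p., which proves Lemma 4 and Theorem 4. ∎

## Appendix E: Technical lemmas

**Lemma 5 (Standard Gaussian facts; see [16], and [14] for (d)).**

*(a) For $a\le b$, the $a$ singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.*

*(b) Let $g\sim\mathcal N(0,I_m)$, let $u$ be a unit vector and let $0<t<1$. Then $\mathbb P[|\langle g,u\rangle|>t\|g\|]\le2e^{-mt^2/2}$ and $\mathbb P[\|g\|^2\le tm]\le(et)^{m/2}$.*

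*(c) A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*

*(d) Suppose finitely many products $Hx$ and $H^Ty$ are revealed in turn, each vector being a function of the earlier products and of independent randomness. Let $P$ and $P'$ project onto the orthogonal complements of the vectors $y$ and $x$, respectively. Given the revealed information, $PHP'$ has the law of $P\tilde HP'$, where $\tilde H$ is an independent copy of $H$.*

**Lemma 6 (Kearns–Saul inequality, [17]).** *If $W$ is Bernoulli with parameter $a\in(0,1/2)$, then for all real $t$,*
$$\mathbb Ee^{t(W-a)}\le\exp\Big(\frac{(1-2a)\,t^2}{4\log((1-a)/a)}\Big).$$

**Lemma 7 (Pitman, [18]).** *Let a symmetric probability measure have characteristic function $R$, with $1-R(t)\sim Ct^a$ as $t\downarrow0$ for some $C>0$ and $0<a<2$. Its mass outside $[-\Omega,\Omega]$ is asymptotic to $\frac{2C}\pi\Gamma(a)\sin(\pi a/2)\,\Omega^{-a}$ as $\Omega\to\infty$.*
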